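\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\1}{\mathds{1}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title[Optimal Subsampling Design: an Elementary Proof]
{An Elementary Proof of the Characterization of Optimal Subsampling
Designs for Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When only a fraction of a large data set can be used, one wants to keep
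the most informative units. Reuter and Schwabe showed that, in polynomial
regression of degree $q$, a subsampling design is $D$-optimal exactly when
it keeps the units at which its own sensitivity function reaches a
threshold, and that these units fill at most $q+1$ intervals. We give a
short self-contained proof. In place of an equivalence theorem from
constrained convex optimization, it compares the sum and the product of
$q+1$ positive numbers. Uniqueness and two-sided efficiency bounds follow
from the same comparison. An example shows that the original statement has
to be read as allowing intervals that consist of a single point.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Many data sets contain more units than can be processed, or more than one
can afford to measure a response on. The analysis is then based on a
subsample. It may be drawn at random with unequal probabilities, as in the
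leveraging methods studied by \citet{ma2014}. It may also be chosen by a
deterministic rule, as in the IBOSS method of \citet{wang2019}. If the
distribution of the covariate is known, a selection rule amounts to a
design measure bounded by that distribution. The theory of such designs
goes back to \citet{wynn1977,wynn1982} and \citet{fedorov1989}.
\citet{sahm2001} give an equivalence theorem for general bounding measures,
and \citet{yang2026} adapt it to finite data sets. \citet{pronzato2006}
characterizes the optimal information matrix as the fixed point of a
thresholding map, by way of the first-order condition for a concave
differentiable criterion. For this approach we follow the account in
\citet[Section~2.2]{pronzato2021}.

The subject of this paper is Theorem~3.1 of \citet{reuter2023}, which
describes the $D$-optimal subsampling designs for polynomial regression in
one covariate. Its proof takes the optimality condition from
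\citet{sahm2001} and then counts sign changes of a polynomial. We prove the
theorem directly from the definitions. No equivalence theorem is used, and
neither are Kuhn--Tucker conditions, the concavity of $\log\det$, or the
formula for its gradient. One strict inequality for a sum of eigenvalues
yields necessity, sufficiency and uniqueness, and the intervals are read
off from a factorization.

The closest earlier work is that of \citet{pronzato2006}, whose thresholded
design we use as the object of comparison. The strict inequality is
obtained by the argument of \citet{neyman1933}, which
\citet[Lemma~1]{li2022} apply to tie-breaker designs. Bounding a
determinant by a trace through the arithmetic--geometric mean inequality is
a classical device in optimal design \citep[see][]{pukelsheim1993}. Our
contribution is to combine these devices so that the general theory is no
longer needed.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:design}
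states the theorem. Section~\ref{sec:quadratic} gives an example with a
one-point interval. Efficiency bounds follow in
Section~\ref{sec:efficiency}, and Section~\ref{sec:discussion} comments on
the scope of the method. The Appendix contains the proofs.

\section{Model Specification}
\label{sec:model}

The response of unit $i$ depends on a real covariate $X_i$ through
\[
  Y_i=\f(X_i)^\top\boldsymbol{\beta}+\varepsilon_i,
  \qquad \f(x)=(1,x,\dots,x^q)^\top ,
\]
where $q\ge1$ and $\boldsymbol{\beta}$ has $p=q+1$ components. The errors
are centered, have a common variance, and are independent of each other and
of the covariates. Each $X_i$ is distributed as a random variable $X$ with
density $f_X$ and $\E(X^{2q})<\infty$. Nothing else is assumed about $f_X$.

\section{Subsampling Design}
\label{sec:design}

Fix a proportion $0<\alpha<1$. A \emph{subsampling design}, or simply a
design, is a measure $\xi$ on $\R$ of mass $\alpha$ with a density
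$0\le f_\xi\le f_X$. Densities that agree almost everywhere are identified.
The information matrix and the sensitivity function of $\xi$ are
\[
  \M(\xi)=\int\f(x)\f(x)^\top f_\xi(x)\diff x,
  \qquad
  \psi(x,\xi)=\alpha\,\f(x)^\top\M(\xi)^{-1}\f(x),
\]
and $\xi$ is \emph{$D$-optimal} if it maximizes $\det\M(\xi)$ among all
designs.

A non-zero polynomial has finitely many roots, so
$\mathbf{c}^\top\M(\xi)\mathbf{c}=\int(\mathbf{c}^\top\f)^2f_\xi\diff x>0$
for $\mathbf{c}\ne\mathbf{0}$. Thus $\M(\xi)$ and its inverse are positive
definite. In particular, $\psi(\cdot,\xi)$ is a polynomial of degree $2q$
with leading coefficient $\alpha(\M(\xi)^{-1})_{pp}>0$.

\begin{theorem}[{\citealp[Theorem~3.1]{reuter2023}}]
\label{th:main}
A subsampling design $\xi^*$ is $D$-optimal if and only if there are a
number $s^*$, an integer $r$ with $1\le r\le q$, and points
\begin{equation}
\label{eq:order}
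  a_1>a_2\ge a_3>a_4\ge\dots\ge a_{2r-1}>a_{2r}
\end{equation}
such that the union $\XX^*$ of the disjoint intervals
\[
  \II_0=[a_1,\infty),\qquad
  \II_k=[a_{2k+1},a_{2k}]\quad(0<k<r),\qquad
  \II_r=(-\infty,a_{2r}]
\]
satisfies
\begin{itemize}
\item[(i)] $f_{\xi^*}=f_X\1_{\XX^*}$,
\item[(ii)] $\psi(x,\xi^*)\ge s^*$ for every $x\in\XX^*$,
\item[(iii)] $\psi(x,\xi^*)<s^*$ for every $x\notin\XX^*$.
\end{itemize}
In that case $\xi^*$ is the only $D$-optimal subsampling design.
\end{theorem}

In the original statement all inequalities in \eqref{eq:order} are strict.
Its ``if'' part is therefore contained in Theorem~\ref{th:main}, and so is
its ``only if'' part unless some $\II_k$ is a single point. There are at
most $q-1$ such points. Deleting them from $\XX^*$ leaves the design
unchanged and makes the ordering strict. Conditions (i)--(iii) remain true,
except that $\psi(x,\xi^*)=s^*$ at the deleted points.
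Example~\ref{ex:point} shows that this exception cannot be avoided.

The idea of the proof is to compare a given design $\xi$ with the design
$\xi^+$ that keeps the proportion $\alpha$ of units with the largest values
of $\psi(\cdot,\xi)$. If the two coincide, then $\xi$ is better than every
other design. If they differ, then mixing a little of $\xi^+$ into $\xi$
improves it.

\section{Optimal Subsampling for Quadratic Regression}
\label{sec:quadratic}

One-point intervals already occur for $q=2$, at any given proportion
$\alpha$.

\begin{example}[one-point interval]
\label{ex:point}
Let $U$ have the gamma distribution with mean $1$ and variance $6$. Let $X$
be symmetric about zero, with $|X|=\sqrt{1+U}$ with probability $\alpha$
and $|X|$ uniform on $(0,1)$ otherwise. The design $\xi^*$ with density
$f_X\1_{\{|x|\ge1\}}$ has
\[
  \M(\xi^*)=\alpha\begin{pmatrix}1&0&2\\0&2&0\\2&0&10\end{pmatrix},
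  \qquad
  \psi(x,\xi^*)=\frac53+\frac{x^2(x^2-1)}{6}.
\]
It is $D$-optimal by Theorem~\ref{th:main}, with $s^*=5/3$ and
$(a_1,a_2,a_3,a_4)=(1,0,0,-1)$.

Suppose that (i)--(iii) also held for some threshold and strictly ordered
points. Since $f_X>0$ almost everywhere, (i) would force
$\XX^*=\{|x|\ge1\}$. Then (ii) and (iii) would give
$\psi(0,\xi^*)<\psi(1,\xi^*)$, but both values equal $5/3$.
\end{example}

The ordering \eqref{eq:order} is in line with the way
\citet[Section~5]{reuter2023} apply their theorem: in quadratic regression
they formally admit a central interval $[-b,b]$ with $b=0$.

\section{Efficiency}
\label{sec:efficiency}

The comparison with $\xi^+$ also shows how far a design is from being
optimal. Define the $D$-efficiency by
$\eff(\xi)=\bigl(\det\M(\xi)/\sup_\eta\det\M(\eta)\bigr)^{1/p}$, where
$\eta$ runs over all subsampling designs of mass $\alpha$.

\begin{theorem}
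\label{th:eff}
Let $\xi$ be a subsampling design, let $\Prob(\psi(X,\xi)\ge s)=\alpha$,
and put $\tau=\E\bigl(\psi(X,\xi)\mid\psi(X,\xi)\ge s\bigr)$. Then
$\tau\ge p$ and
\[
  \frac{p}{\tau}\;\le\;\eff(\xi)\;\le\;
  \frac{p}{\tau}\Bigl(\frac{\tau-1}{q}\Bigr)^{q/p}.
\]
\end{theorem}

Both bounds can be evaluated without knowing the optimal design. They are
the subsampling analogues of the bounds of \citet{atwood1969} and
\citet{wynn1970} for unconstrained designs, in which the maximum of the
sensitivity function takes the place of the tail mean $\tau$.

\section{Concluding Remarks}
\label{sec:discussion}

The proof is short because the ratio of two determinants and the mean of
the sensitivity function are the product and the sum of the same
eigenvalues. This is special to the $D$-criterion. The theorem of
\citet{sahm2001} covers other criteria and bounding measures with atoms,
and we do not reprove it in that generality.

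On the other hand, the dimension of the covariate matters only for counting
the intervals. Lemma~\ref{lem:dichotomy} needs just that all information
matrices are positive definite and that $\psi(X,\xi)$ has no atoms. It
therefore also applies to multiple linear regression with a joint density
and finite second moments, the setting of \citet[Theorem~3.1]{glemser2023}.

\appendix
\section{Proofs}

Fix a design $\xi$ and write $\psi=\psi(\cdot,\xi)$. This polynomial takes
each value finitely often, so $\psi(X)$ has no atoms, and there is a number
$s$ with $\Prob(\psi(X)\ge s)=\alpha$. Take any such $s$, and let $\xi^+$
be the design with density $f_X\1_{\{\psi\ge s\}}$.

\begin{lemma}
\label{lem:dichotomy}
If $\xi=\xi^+$, then $\det\M(\eta)<\det\M(\xi)$ for every design
$\eta\ne\xi$. If $\xi\ne\xi^+$, then $\xi$ is not $D$-optimal.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
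For a design $\eta$, the matrix $\M(\xi)^{-1}\M(\eta)$ is similar to
$\M(\xi)^{-1/2}\M(\eta)\M(\xi)^{-1/2}$ and hence has $p$ positive
eigenvalues. Their product is $\det\M(\eta)/\det\M(\xi)$, and their sum is
\[
  T(\eta)=\trace\bigl(\M(\xi)^{-1}\M(\eta)\bigr)
         =\frac1\alpha\int\psi f_\eta\diff x .
\]
In particular, $T(\xi)=p$. For every design $\eta\ne\xi^+$ we have
\begin{equation}
\label{eq:key}
  T(\xi^+)-T(\eta)
  =\frac1\alpha\int(\psi-s)(f_{\xi^+}-f_\eta)\diff x>0 .
\end{equation}
Here the constant $s$ may be inserted because both designs have the same
mass. The integrand is $(\psi-s)(f_X-f_\eta)\ge0$ where $\psi\ge s$, and
$(s-\psi)f_\eta\ge0$ elsewhere. It is positive wherever
$f_{\xi^+}\ne f_\eta$, apart from the finitely many roots of $\psi-s$.

Let $\xi=\xi^+$ and $\eta\ne\xi$. Then $T(\eta)<p$ by \eqref{eq:key}, and
the arithmetic--geometric mean inequality gives
\begin{equation}
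\label{eq:amgm}
  \frac{\det\M(\eta)}{\det\M(\xi)}\le\Bigl(\frac{T(\eta)}{p}\Bigr)^p<1 .
\end{equation}

Let $\xi\ne\xi^+$. Then $T(\xi^+)>p$ by \eqref{eq:key} with $\eta=\xi$. For
$0\le t\le1$, the mixture $\xi_t=(1-t)\xi+t\xi^+$ is a design. In terms of
the eigenvalues $\lambda_1,\dots,\lambda_p$ of $\M(\xi)^{-1}\M(\xi^+)$,
\begin{equation}
\label{eq:mix}
  \frac{\det\M(\xi_t)}{\det\M(\xi)}=\prod_{j=1}^p(1-t+t\lambda_j).
\end{equation}
This polynomial in $t$ has constant term $1$ and linear coefficient
$T(\xi^+)-p>0$, so it exceeds $1$ for small $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\xi=\xi^*$. If (i)--(iii) hold, then $\XX^*=\{\psi\ge s^*\}$, and this
set has probability $\alpha$. With $s=s^*$ we get $\xi=\xi^+$, so $\xi$ is
the unique $D$-optimal design by Lemma~\ref{lem:dichotomy}.

Conversely, if $\xi$ is $D$-optimal, then $\xi=\xi^+$ by
Lemma~\ref{lem:dichotomy}. Hence (i)--(iii) hold with $s^*=s$ and
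$\XX^*=\{\psi\ge s\}$. To find the shape of this set, recall that $\psi-s$
has degree $2q$ and a positive leading coefficient. Its non-real roots come
in conjugate pairs, so
\[
  \psi(x)-s=R(x)\prod_{j=1}^{2m}(x-a_j),
  \qquad a_1\ge\dots\ge a_{2m},\quad m\le q,
\]
with $R>0$ on $\R$. The right-hand side is negative exactly on the open
intervals $(a_{2k},a_{2k-1})$, $k=1,\dots,m$. Discard the empty ones and
renumber the remaining $r\le q$. Their endpoints satisfy \eqref{eq:order},
and $r\ge1$ because $\Prob(\psi(X)<s)=1-\alpha>0$. The complement $\XX^*$
of their union is $\II_0\cup\dots\cup\II_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
We have $\tau=T(\xi^+)$, so \eqref{eq:key} gives $T(\eta)\le\tau$ for every
design $\eta$. The choice $\eta=\xi$ shows $p\le\tau$. The first inequality
in \eqref{eq:amgm} holds for any two designs and yields
$\eff(\xi)\ge p/\tau$.

For the upper bound, expand \eqref{eq:mix} in the $\lambda_j$ and drop the
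non-negative terms that contain two or more of them. Take
$t=(\tau-p)/(p(\tau-1))\in[0,1)$, the analogue of the step length of
\citet{fedorov1972}. Then $1-t=q\tau/(p(\tau-1))$ and $1-t+t\tau=\tau/p$,
so
\[
  \eff(\xi)^{-p}\ge\frac{\det\M(\xi_t)}{\det\M(\xi)}
  \ge(1-t)^q(1-t+t\tau)
  =\Bigl(\frac{\tau}{p}\Bigr)^p\Bigl(\frac{q}{\tau-1}\Bigr)^q .
  \qedhere
\]
\end{proof}

\end{document}
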